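# Wrong Despite Exact Forecasts: Self-Confirming Misspecifications in Model Predictive Game Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent running a model predictive game (MPG) controller plans with its own cost and with conjectures about the costs of the others. Wrong conjectures can destabilize the closed loop, but in the known examples they also produce visibly wrong forecasts. This paper asks what misspecification can do when every agent's one-step forecast is exact. We study strongly monotone linear-quadratic games on stable plants, first with inactive input bounds. If the state weights are positive definite and the plant satisfies a rank condition, there is an exact alternative: either exact forecasts force the true feedback law, or they are compatible with arbitrarily fast instability. The second case occurs precisely when some agent's best first action depends on a rival's later actions. For almost every game with scalar inputs, exact forecasts force the true law if and only if the horizon is two or the state is scalar. Otherwise, they are compatible with every offset and an open set of gains. Finally, with input constraints, we show that the undetected error decays exponentially in the horizon for uniformly bounded and uniformly monotone games, and that it need not decay for unbounded conjectures.

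## I. INTRODUCTION

Game-theoretic planners are used in driving, racing and energy systems, where an agent must anticipate other decision makers. An MPG controller solves a finite-horizon game at each time step and applies the first action of its own equilibrium plan. For agents that share one linear-quadratic (LQ) game, closed-loop stability has been established through dissipativity [2], terminal costs [3] and Riccati recursions [4].

Separately designed controllers rarely share a game. The resulting performance loss is studied for network games in [5]. Yıldırım, Collins and Ferguson [1] introduced the stability problem for MPG controllers with different conjectured games. They gave a sufficient stability condition, and examples in which individually stable games form an unstable loop. In those examples the agents forecast decay while the state grows, so any of them could tell that its model is wrong.

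This suggests fitting the conjectures until the forecasts match the data, as inverse game methods do [6], [7]. Objectives need not be identifiable from behavior, and the identifiability of a single receding-horizon agent's objective is characterized in [8]. Our question is different. When *all* agents fit their data perfectly, must the joint *behavior* be that of the true game?

In economics, beliefs that survive the data they generate are called self-confirming [9]. They can sustain non-Nash outcomes when players observe little or fit restricted models [9], [10]. In repeated games with perfect monitoring, however, players who know their own payoffs and predict the play correctly behave as in a Nash equilibrium (NE) [11]. Limited-forecast equilibria [12] shorten the horizon but require correct forecasts throughout it. MPG controllers fall outside these results. All actions are observed, but each agent responds to a conjectured plan of which only the first step is ever tested.

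In this work, we analyze self-confirming conjectures in the model of [1], which, to our knowledge, has not been done before. We make three contributions:

1) With inactive input bounds, positive definite state weights and a rank condition on the plant, we determine exactly which errors in the joint action can stay hidden. If any can, then so can an arbitrarily fast instability (Theorem 1).

2) With inactive bounds and scalar inputs, we show for almost every game that errors can stay hidden exactly when the horizon is at least three and the state dimension is at least two (Theorem 2).

3) With input constraints, we bound the hidden error exponentially in the horizon for uniformly bounded and uniformly monotone games (Theorem 3). An example shows that the decay cannot in general be faster than exponential, and that boundedness is needed (Proposition 2).

## II. MODEL SETUP

### A. Model Predictive Games

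We use the model of [1]. Agents $i\in N=\{1,\dots,n\}$, $n\ge2$, control
$$x_{t+1}=Ax_t+\sum_{i\in N}B_iu_{i,t}=Ax_t+Bu_t,$$
where $x_t\in\mathbb R^d$ and $u_{i,t}\in\mathcal U_i\subset\mathbb R^{m_i}$. Let $m=\sum_i m_i$ and $\mathcal U=\prod_i\mathcal U_i$. A game $G$ assigns to agent $i$ the stage cost
$$g_i(x,u)=x^\top Q_ix+q_i^\top x+u^\top R_iu,$$
with $Q_i$ and $R_i$ symmetric. Costs are summed over stages $0,\dots,K-1$, where $K\ge2$, with no terminal cost.

A *plan* is a sequence $\mathbf u=(u_0,\dots,u_{K-1})$, and $\Xi\mathbf u=u_0$ is its first action. Let $x_0=x,x_1,\dots$ be the planned states, and let $[R_i]_{i\cdot}$ be agent $i$'s block row of $R_i$. The gradient of agent $i$'s total cost with respect to $u_{i,k}$ is
$$F_{i,k}(\mathbf u;x)=2[R_i]_{i\cdot}u_k+\sum_{l=k+1}^{K-1}(A^{l-k-1}B_i)^\top(2Q_ix_l+q_i).\tag{1}$$
Stacking these gives the pseudo-gradient $F=H\mathbf u+F_xx+f$. The last stage is decoupled from the others in $H$.

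We call a game *admissible* if every $Q_i\succeq0$ and $H+H^\top\succeq2\mu I$ for some $\mu>0$. For nonempty, compact, convex $\mathcal U$, such a game has a unique NE $S(x)$. It is the solution of the variational inequality (VI) of $F(\cdot;x)$ over $\mathcal U^K$ [13].

### B. MPG Controllers with Misspecifications

Let $G$ be the true game and $\kappa^\star(x)=\Xi S(x)$ its feedback. Agent $j$ solves a conjectured game $G^{(j)}$, obtains the plan $S^{(j)}(x)$, and applies its own component of $\Xi S^{(j)}(x)$. These components form the realized action $\kappa(x)$, and
$$x_{t+1}=Ax_t+B\kappa(x_t).\tag{2}$$

**Assumption 1.** The spectral radius satisfies $\rho(A)<1$. Each $\mathcal U_i$ is nonempty, compact and convex. The games $G,G^{(1)},\dots,G^{(n)}$ are admissible. Each agent knows its own cost, so $g_j^{(j)}=g_j$.

**Proposition 1** ([1, Thm. 1])**.** *Let Assumption 1 hold, and let $\mu_j$ be the monotonicity constant of $G^{(j)}$. Suppose that for some $P\succ0$ and $\lambda_j>0$ the form*
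$$\Big\|Ax+\sum_jB_jv^{(j)}_{j,0}\Big\|_P^2-\|x\|_P^2-\sum_j\lambda_j\big(\langle\mathbf v^{(j)},F_x^{(j)}x\rangle+\mu_j\|\mathbf v^{(j)}\|^2\big)$$
*is negative definite in $(x,\mathbf v^{(1)},\dots,\mathbf v^{(n)})$. Then (2) has a globally asymptotically stable equilibrium.*

We call such conjectures *certified*, and we call $G$ certified if the conjectures $G^{(j)}=G$ are. The certificate does not involve the linear weights $q_i^{(j)}$. It holds whenever all $F_x^{(j)}=0$: take $A^\top PA-P=-I$ and large $\lambda_j$.

### C. Self-Confirming Conjectures

**Definition 1.** The conjectures are *confirmed at $x$* if $\Xi S^{(j)}(x)=\kappa(x)$ for every $j$.

A trajectory along which the conjectures are confirmed is exactly the trajectory that would occur if $G^{(j)}$ were true and shared by all agents. Hence no test on the observed states and actions can refute agent $j$'s model. Comparing the later stages of a plan with the data is not a valid test, because replanning generally changes those stages even when all conjectures are correct.

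If the unconstrained plan $-H^{-1}(F_xx+f)$ is feasible, it is the NE. Its first action is $Lx+\ell$, where
$$L=-\Xi H^{-1}F_x,\qquad \ell=-\Xi H^{-1}f.$$
We call $(L,\ell)$ the *law* of the game, and write $(L^\star,\ell^\star)$ for the law of $G$.

**Definition 2.** A pair $(L,\ell)$ is a *self-confirming law* of $G$ if there are conjectured games satisfying Assumption 1 that all have the law $(L,\ell)$.

Given such conjectures, let $\mathcal X$ be the set of states at which all $n$ unconstrained plans are feasible. On $\mathcal X$ the conjectures are confirmed and $\kappa(x)=Lx+\ell$. The set $\mathcal X$ contains any prescribed bounded set once $\mathcal U$ contains a large enough ball about zero. If all linear weights vanish and $0\in\operatorname{int}\mathcal U$, it is a neighborhood of the origin. Conversely, conjectures confirmed on a nonempty open set where no bound is active share one law.

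## III. ANALYSIS OF SELF-CONFIRMING CONJECTURES

### A. Motivating Example

Consider two agents with $\mathcal U_i=[-1,1]$ and $K=3$, on a plant that stores the last four inputs of each agent. The costs are given in Appendix A. Each agent's true best response is to do now what it expects its rival to do next. The true game is certified and has $\kappa^\star\equiv0$, so the state reaches the origin in four steps.

Under the conjectures of Appendix A, the closed loop is instead
$$u_{1,t}=\operatorname{sat}(2u_{2,t-1}),\qquad u_{2,t}=\operatorname{sat}(2u_{1,t-1}),\tag{3}$$
where $\operatorname{sat}$ is the projection onto $[-1,1]$. The origin is unstable. There are two attracting equilibria, $u=\pm(1,1)$, and an attracting cycle between $(1,-1)$ and $(-1,1)$.

Nevertheless, the conjectures are confirmed at *every* state, including those where inputs saturate. Each agent acts on a wrong belief about its rival's next move. The rival predicts this action correctly, but attributes it to a wrong cost.

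### B. Conditions for Hidden Instability

The example relies on anticipation, which we now measure. In the true game, the first action of agent $j$'s unconstrained best response has the form
$$u_{j,0}=\sum_{k=0}^{K-1}\Gamma_{j,k}u_{-j,k}+(\text{an affine function of }x).$$
Let $r_j=\operatorname{rank}[\Gamma_{j,1}\ \cdots\ \Gamma_{j,K-1}]$, and call agent $j$ *forward-looking* if $r_j>0$. An agent can compute $r_j$ from the plant and its own cost. With $H_j$ denoting agent $j$'s block row of the true matrix $H$, define
$$\mathcal V=\bigcap_{j\in N}\Xi(\ker H_j)\subseteq\mathbb R^m.$$

**Theorem 1.** *Let $G$ be admissible and $\rho(A)<1$.*

*(i) We have $\dim\mathcal V=\sum_jr_j$. Every self-confirming law satisfies $(L-L^\star)x+\ell-\ell^\star\in\mathcal V$ for all $x$. In particular, if no agent is forward-looking, only the true law is self-confirming.*

*Suppose further that every $Q_i\succ0$ and that*
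$$[B\ \ AB\ \ \cdots\ \ A^KB]\ \text{ has full column rank.}\tag{4}$$

*(ii) The law $(L^\star,\ell^\star+\delta)$ is self-confirming if and only if $\delta\in\mathcal V$. Errors in the linear weights alone suffice.*

*(iii) If some agent is forward-looking, there are self-confirming laws $(L,\ell^\star)$ with $\rho(A+BL)$ arbitrarily large. Errors in the state weights $Q_i$ alone suffice, and every conjectured game has the same matrix $H$ as $G$.*

Appendix B contains the proof. Condition (4) says that the state retains the last $K+1$ joint inputs. It holds for delay lines of that length, and hence for almost every plant with $d\ge m(K+1)$.

For $K=2$, no agent is forward-looking, because the last stage is decoupled. For $K\ge3$, every agent is forward-looking in almost every game. Indeed, $\Gamma_{j,1}$ is rational in the data, and it is nonzero to first order in $\epsilon$ when $A=I/2$, $B$ has positive entries, $R_j=I$ and $Q_j=\epsilon I$.

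Part (iii) applies however large the stability margin of the true game is. If all $q_i=0$ and $0\in\operatorname{int}\mathcal U$, it makes the origin an unstable equilibrium of the constrained loop (2), with exact forecasts throughout a neighborhood. The conjectures keep the true monotonicity constant, so the effect does not come from nearly singular games.

### C. Plants of Any Dimension

Hidden errors also occur on small plants, where (4) fails. For scalar inputs we find the exact threshold. Here "almost every" means for all $(A,B,(Q_i,R_i)_i)$ outside the zero set of a nonzero polynomial, and for arbitrary $q_i$.

**Theorem 2.** *Let all $m_i=1$. For almost every admissible $G$ with $\rho(A)<1$, the following hold.*

*(i) If $K=2$ or $d=1$, only the true law is self-confirming.*

*(ii) If $K\ge3$ and $d\ge2$, there is a neighborhood $\mathcal O$ of $L^\star$ such that every $(L,\ell)\in\mathcal O\times\mathbb R^n$ is self-confirming. For $L=L^\star$, errors in the linear weights alone suffice.*

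*Part (i) has no exceptional games when $K=2$, or when $d=1$ and $A>0$.*

Appendix C contains the proof. Both examples of [1] have $d=1$ and $A>0$. Part (i) shows that on these plants any departure from the true law must produce forecast errors. By part (ii), this warning is lost as soon as there is a second state.

Part (ii) is a folk theorem for steady states. Suppose that $G$ is also certified, and take any $\bar u$ with $\bar x=(I-A)^{-1}B\bar u$. Choose $L=L^\star$ and $\ell=\bar u-L^\star\bar x$. Only linear weights change, so the conjectures are certified. For wide enough input sets, $\bar x$ is then the globally asymptotically stable equilibrium of (2), and forecasts are exact on any prescribed ball around it. Thus correct own costs, the stability certificate and exact forecasts together place no restriction on the steady state. In a market model, it can be the collusive one.

### D. Effect of the Horizon

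A long horizon limits the hidden error when the conjectures are bounded. The next result allows active constraints and vector inputs, and it requires confirmation only along the realized trajectory.

**Theorem 3.** *Fix $(A,B)$ and $\mu,M>0$. There are $C>0$ and $\theta\in(0,1)$, independent of $K$, with the following property. Let Assumption 1 hold. Suppose that the true and conjectured games are $\mu$-strongly monotone and that all their matrices $Q_i,R_i$ have norm at most $M$. If the conjectures are confirmed at consecutive states $x_t,\dots,x_{t+K-1}$ of (2), then*
$$\|\kappa(x_t)-\kappa^\star(x_t)\|\le C\theta^K\Big(\|x_t\|+\max_{u\in\mathcal U}\|u\|+\max_{i,j}\|q_i^{(j)}\|\Big).\tag{5}$$

**Proposition 2.** *There are a fixed plant with $d=6$ and a fixed two-agent true game with $\mathcal U_i=[-1,1]$ and $\kappa^\star\equiv0$ such that the following holds. For every $K\ge3$ and $\delta\in[-\frac12,\frac12]^2$, there are certified conjectures that are confirmed at every state and give $\kappa\equiv\delta$. They satisfy the hypotheses of Theorem 3 with $\mu$ and $M$ independent of $K$, and $\|q_i^{(j)}\|\le5\cdot2^K\|\delta\|_\infty$.*

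The proofs are in Appendices D and E. On this plant, (5) cannot hold with $\theta<1/2$. Moreover, without a bound on the linear weights, no horizon reduces the hidden error, even though the input sets stay fixed.

## IV. CONCLUSION

We studied MPG controllers whose wrong conjectures are never contradicted by the observed play. With inactive input bounds, positive definite state weights and the rank condition (4), one forward-looking agent is enough for such conjectures to hide an instability. For almost every scalar-input game with $K\ge3$ and $d\ge2$, they can hide any offset. Long horizons make the hidden error exponentially small for uniformly bounded and uniformly monotone games. Any learning rule driven only by forecast errors stops at confirmed conjectures. We have not determined which of them a given rule reaches, nor the best rate $\theta$ in (5).

## APPENDIX

### A. Settings of Motivating Example

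The state is $x_t=(u_{t-1},\dots,u_{t-4})\in\mathbb R^8$, so $A$ is nilpotent. For $\{i,j\}=\{1,2\}$, agent $j$'s true cost and its conjecture about agent $i$ are
$$g_j=u_{j,t}^2+(u_{j,t-2}-2u_{i,t-1})^2,$$
$$g_i^{(j)}=u_{i,t}^2+(u_{i,t-1}-4u_{i,t-3})^2+(u_{i,t-2}-6u_{j,t-3}+4u_{i,t-4})^2.$$

Plan at time $0$. The terms of agent $j$'s total cost that contain its decisions are $\sum_ku_{j,k}^2+(u_{j,0}-2u_{i,1})^2$. Its best response is therefore $u_{j,0}=u_{i,1}$ and $u_{j,1}=u_{j,2}=0$. Hence the true NE is zero, and $F_x=0$.

The conjectured rival's problem separates by stage. It minimizes
$$u_{i,0}^2+(u_{i,0}-4u_{i,-2})^2+(u_{i,0}-6u_{j,-1}+4u_{i,-2})^2$$
at stage $0$, and $u_{i,1}^2+(u_{i,1}-4u_{i,-1})^2$ at stage $1$. Its plan has $u_{i,0}=\operatorname{sat}(2u_{j,-1})$ and $u_{i,1}=\operatorname{sat}(2u_{i,-1})$. So agent $j$ applies $\operatorname{sat}(2u_{i,-1})$. By symmetry, agent $i$ applies $\operatorname{sat}(2u_{j,-1})$, which is agent $j$'s forecast. This proves (3) and confirmation at every state.

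After reordering the variables, each matrix $H/2$ is block diagonal. Its blocks are positive scalars, $\left[\begin{smallmatrix}2&-2\\0&1\end{smallmatrix}\right]$ or $\left[\begin{smallmatrix}2&-2\\0&2\end{smallmatrix}\right]$. All have positive definite symmetric part, so the games are admissible.

### B. Proof of Theorem 1

The proof has five parts. The first two restrict the hidden errors, and the last three construct them.

*1) Necessity:* At any state, the unconstrained plans of $G^{(j)}$ and $G$ both satisfy agent $j$'s true first-order conditions. Their difference lies in $\ker H_j$. Applying $\Xi$ for each $j$ gives $(L-L^\star)x+\ell-\ell^\star\in\mathcal V$.

*2) Dimension of $\mathcal V$:* Let $\mathcal R=\prod_j\operatorname{range}[\Gamma_{j,1}\cdots\Gamma_{j,K-1}]$ and $T\delta=(\delta_j-\Gamma_{j,0}\delta_{-j})_j$. In $\ker H_j$, the rivals' components are free and determine agent $j$'s component, since $H_{jj}\succ0$. Thus $\mathcal V=\{\delta:T\delta\in\mathcal R\}$.

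The matrix $\operatorname{blkdiag}(H_{jj})^{-1}H$ is invertible. The first stage of its image of a plan $\mathbf v$ lies in $Tv_0+\mathcal R$. Hence $\operatorname{range}T+\mathcal R=\mathbb R^m$, and $T$ induces a surjection onto $\mathbb R^m/\mathcal R$ with kernel $\mathcal V$. Therefore $\dim\mathcal V=\dim\mathcal R=\sum_jr_j$, which proves (i).

*3) The required change of pseudo-gradient:* Fix $\delta\in\mathcal V$ and an agent $j$. Choose $\mathbf v\in\ker H_j$ with $v_0=\delta$. Since the last stage is decoupled, we may take $v_{K-1}=0$. Put $\phi=-H\mathbf v$. Agent $j$'s components of $\phi$ vanish, and so does its last stage.

For any scalar affine function $s(x)$, a game with pseudo-gradient $F+s(x)\phi$ has the true unconstrained plan plus $s(x)\mathbf v$. Its first action is
$$L^\star x+\ell^\star+s(x)\delta,\tag{6}$$
which does not depend on $j$.

*4) Realization by stage costs:* We use telescoping sums, in the spirit of reward shaping [14]. Let $\mathcal K=\operatorname{range}[B\ \cdots\ A^{K-2}B]$, and let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$. Fix one vector $c$, common to all $j$, with $c^\top A^pB=0$ for $0\le p<K$.

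For each $i\ne j$, condition (4) provides $y_i,z_i\in\mathbb R^d$ such that
$$(A^{K-2-h}B_i)^\top y_i=\phi_{i,h},\qquad(A^{K-2-h}B_i)^\top z_i=\phi_{i,h+1},\qquad0\le h\le K-2.$$
Set $Y_i=y_ic^\top A-z_ic^\top$. For real $\sigma$ and $\tau$, define
$$q_i^{(j)}=q_i+\sigma(y_i-z_i),\qquad Q_i^{(j)}=Q_i+\tfrac\tau2(Y_i+Y_i^\top)+\gamma\Pi,\qquad R_i^{(j)}=R_i.$$

By (1), the change in $q_i$ adds $\sigma\sum_{h=k}^{K-2}(\phi_{i,h}-\phi_{i,h+1})=\sigma\phi_{i,k}$ to $F_{i,k}$.

For the change in $Q_i$, note that $Y_i$ and $\Pi$ vanish on $\mathcal K$. The columns of $A^{l-k-1}B_i$ lie in $\mathcal K$, so $Y_i^\top$ and $\Pi$ contribute nothing to (1). Also $x_l-A^lx\in\mathcal K$, so $Y_ix_l=Y_iA^lx$. Substituting $h=K-1+k-l$, the remaining contribution is
$$\tau\sum_{h=k}^{K-2}\big(\phi_{i,h}\,c^\top A^{K+k-h}x-\phi_{i,h+1}\,c^\top A^{K+k-h-1}x\big)=\tau\,\phi_{i,k}\,c^\top A^Kx.$$
Thus $G^{(j)}$ has pseudo-gradient $F+s(x)\phi$ with $s(x)=\sigma+\tau c^\top A^Kx$. In particular, $H$ is unchanged.

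On $\mathcal K$, the quadratic form of $Q_i^{(j)}$ equals that of $Q_i\succ0$. By a Schur complement, $Q_i^{(j)}\succ0$ for large $\gamma$, so $G^{(j)}$ is admissible.

*5) Offsets and instability:* Taking $\sigma=1$ and $\tau=\gamma=0$ in (6), together with part 1, proves (ii).

If some agent is forward-looking, choose a nonzero $\delta\in\mathcal V$. By (4), we can also require $c^\top A^KB\delta=1$. With $\sigma=0$, the law $(L^\star+\tau\delta c^\top A^K,\ell^\star)$ is self-confirming for every $\tau$. Its closed-loop matrix has trace $\operatorname{tr}(A+BL^\star)+\tau$. The spectral radius is at least $|\text{trace}|/d$, so it is unbounded. ∎

### C. Proof of Theorem 2

The case $K=2$ follows from Theorem 1(i). Part 1 below treats $d=1$, and parts 2–4 prove (ii).

*1) Scalar states:* Write $A=a$ and assume $a\neq0$. For any admissible game, let $\mathsf R$ have block rows $[R_i]_{i\cdot}$, so that $2\mathsf R$ is the last diagonal block of $H$. Put
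$$v=\mathsf R^{-1}\operatorname{col}(B_i^\top Q_i),\qquad w=\mathsf R^{-1}\operatorname{col}(B_i^\top q_i/2).$$
Then (1) reads $F_{k-1}=2\mathsf R(u_{k-1}+z_k)$, where $z_k=vx_k+w+az_{k+1}$ and $z_K=0$.

Eliminating the stages backward gives $z_k=p_kvx_k+\omega_k$, with $p_{K-1}=1$ and $\omega_{K-1}=w$. The pivot at stage $k-1$ is $2\mathsf R(I+p_kvB)$. It is a Schur complement of a principal submatrix of $H$, so it has positive determinant, as does $\mathsf R$. Hence $1+\sigma_k>0$, where $\sigma_k=p_kBv$. The elimination yields
$$x_k=\frac{ax_{k-1}-B\omega_k}{1+\sigma_k},\qquad p_{k-1}=1+\frac{a^2p_k}{1+\sigma_k},\qquad\omega_{k-1}=w+a\omega_k-\frac{ap_kv\,B\omega_k}{1+\sigma_k}.$$
In particular, $a+BL=a/(1+\sigma_1)$ and $L=-ap_1v/(1+\sigma_1)$.

We have $\sigma_{K-1}=Bv$ and $\sigma_{k-1}=Bv+a^2\sigma_k/(1+\sigma_k)$, so $\sigma_1$ is strictly increasing in $Bv$. Therefore $L$ determines $\sigma_1$, then $Bv$, then $p_1>0$, and finally $v$. Conjectures with a common law thus share one $v$. It satisfies the true equation $[R_j]_{j\cdot}v=B_j^\top Q_j$ for every $j$, so it is the true $v$.

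With $v$ fixed, $\ell$ is linear in $w$. Moreover, $B\ell=-\eta_1Bw/(1+\sigma_1)$, where $\eta_{K-1}=1$ and $\eta_{k-1}=1+a\eta_k/(1+\sigma_k)$. The number $\eta_1$ is rational in the true data and positive when $a>0$, so it is nonzero for almost every game.

When $\eta_1\ne0$, the equation $\ell=0$ implies $Bw=0$. Then $\ell=-(1+a+\dots+a^{K-2})w$, so $w=0$ because $|a|<1$. Hence $\ell$ determines $w$, and the common $w$ is the true one by the same argument as for $v$.

*2) Reduction to a test point:* Let $K\ge3$ and $d\ge2$. For each $j$, consider two conditions:

(a) the dependence of $\ell$ on $(q_i)_{i\ne j}$ is onto $\mathbb R^n$;

(b) the derivative of $L$ with respect to $(Q_i,R_i)_{i\ne j}$ is onto $\mathbb R^{n\times d}$.

Suppose that both hold for all $j$ and that every $Q_i\succ0$. Admissibility and (a) persist under small changes of the weights. By (b) and the submersion theorem, agent $j$ can reach every $L$ near $L^\star$ by such changes in its rivals' weights. By (a), it can then reach every $\ell$. Intersecting the $n$ neighborhoods proves (ii).

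The entries of the linear maps in (a) and (b) are rational in $(A,B,(Q_i,R_i)_i)$, with powers of $\det H$ as denominators. It therefore suffices to verify both conditions at one point with $\det H\ne0$. This point need not be admissible, and by symmetry we may take $j=1$.

Let $e_s$ denote the unit vectors. Take $A=\operatorname{diag}(a_1,\dots,a_d)$ with all $a_s>0$ and $a_1<a_2$. Take $u^\top R_iu=u_i^2$ and $q_i=0$ for all $i$, and
$$B_1=e_1,\quad Q_1=e_1e_2^\top+e_2e_1^\top,\qquad B_i=\mathbf 1,\quad Q_i=0\quad(i\ge2).$$
The first-order conditions are $u_{i,k}=0$ for $i\ge2$, and
$$u_{1,k}=-\sum_{l=k+1}^{K-1}a_1^{l-k-1}[x_l]_2.$$
Since $[x_l]_2$ does not depend on agent 1's inputs, $H/2$ is unit triangular after reordering.

Suppose that the plan of one rival $i$ changes by $w=(w_0,\dots,w_{K-2})$. Then $(u_{i,0},u_{1,0})$ changes by
$$Jw=\Big(w_0,\ -\sum_kh_kw_k\Big),\qquad h_k=\sum_{l=k+1}^{K-1}a_1^{l-1}a_2^{l-k-1}>0.$$

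*3) Two independent directions:* Define $\psi_k(a,y)=\sum_{l=k+1}^{K-1}a^{l-k-1}y^l$ for $0\le k\le K-2$. We claim that
$$J\psi(a_1,y)\ \text{ and }\ J\psi(a_2,y)\ \text{ span }\mathbb R^2\ \text{ for every }y>0.\tag{7}$$
For $1\le k\le K-2$, put $z=ay$ and $p=K-1-k$. Then
$$\frac{y^k\psi_0}{\psi_k}=\frac{1+\dots+z^{K-2}}{1+\dots+z^{p-1}}=1+\frac{1+\dots+z^{k-1}}{z^{-1}+\dots+z^{-p}},$$
which is strictly increasing in $a>0$. Since $K\ge3$, at least one such $k$ exists. Hence $\sum_kh_k\psi_k/\psi_0$ is strictly decreasing in $a$, which proves (7).

*4) Surjectivity:* Fix a rival $i$. Setting $q_i=-2\xi$ gives $w=\sum_p\xi_p\psi(a_p,1)$. By (7), this moves $(\ell_i,\ell_1)$ arbitrarily and leaves the other entries of $\ell$ fixed. Varying $i$ proves (a).

For (b), differentiate in the direction $Q_i=-E$ and $[R_i]_{i1}=[R_i]_{1i}=\beta$, where $E$ is symmetric. From the initial state $e_s$ with $s\ne2$, the unperturbed plan is zero and $x_l=a_s^le_s$. The derivative of the rival's plan is therefore
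$$w^{s}=\sum_pE_{ps}\psi(a_p,a_s).$$
From $e_2$, we have $u_{1,k}=-\psi_k(a_1,a_2)$ and $x_l\in a_2^le_2+\mathbb Re_1$. Hence
$$w^{2}=\beta\,\psi(a_1,a_2)+\sum_pE_{p2}\psi(a_p,a_2)+(\text{a term depending only on }Ee_1).$$

By (7), we can assign all the vectors $Jw^s$ in turn. Set $E_{ps}=0$ for $p,s\ge3$. First choose $(E_{1s},E_{2s})$ to assign $Jw^s$ for each $s\ge3$. Next choose $(E_{11},E_{21})$ to assign $Jw^1$. Finally choose $(\beta,E_{22})$ to assign $Jw^2$. No choice disturbs an earlier one.

Thus rows $1$ and $i$ of the derivative of $L$ are arbitrary, and its other rows vanish. Varying $i$ proves (b). ∎

### D. Proof of Theorem 3

The proof has four parts. The exponential weighting in part 1 is the standard Combes–Thomas device [15]; see [16] for related sensitivity bounds. Let $\Lambda$ be the bracket in (5). The constant $C$ may change between lines, but depends only on the plant, $\mu$ and $M$.

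*1) Weighted sensitivity:* Fix $a\in(\rho(A),1)$. By (1), the stage blocks of each game's matrix satisfy $\|H_{kl}\|\le Ca^{|k-l|}$. For $\theta\in(a,1)$, let $D=\operatorname{diag}(\theta^kI)$ and $\|\mathbf v\|_\theta=\|D\mathbf v\|$. Summing over block diagonals gives
$$\|DHD^{-1}-H\|\le2C\sum_{p\ge1}a^p(\theta^{-p}-1).$$
Fix $\theta$ close enough to $1$ that this is at most $\mu/2$. Then $\|DHD^{-1}\|\le C$ and $\langle D\mathbf v,DH\mathbf v\rangle\ge\frac\mu2\|\mathbf v\|_\theta^2$.

Let $\mathbf u$ and $\mathbf u'$ solve the VIs of $F$ and $F+\boldsymbol\epsilon$. The constraint set is a product over stages, so for each $k$,
$$\langle[H(\mathbf u-\mathbf u')]_k-\epsilon_k,\ u_k-u_k'\rangle\le0.$$
Multiplying by $\theta^{2k}$ and summing gives
$$\|\mathbf u-\mathbf u'\|_\theta\le(2/\mu)\|\boldsymbol\epsilon\|_\theta.\tag{8}$$
This also holds at horizon $K-1$, whose matrix is a trailing principal submatrix of $H$.

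*2) Successive plans nearly agree:* Fix $j$, and write $\mathbf u^s=S^{(j)}(x_s)$. Let $t\le s\le t+K-2$. By confirmation, the next state planned at time $s$ is $x_{s+1}$. So the tail $(u_1^s,\dots,u_{K-1}^s)$ solves the VI of $G^{(j)}$ with horizon $K-1$ at $x_{s+1}$.

By (1), the head $(u_0^{s+1},\dots,u_{K-2}^{s+1})$ solves the same VI perturbed by
$$\epsilon_{i,k}=(A^{K-2-k}B_i)^\top\big(2Q_i^{(j)}\hat x+q_i^{(j)}\big),$$
where $\hat x$ is the state at stage $K-1$ of the plan $\mathbf u^{s+1}$. This state is reached from $x_t$ with inputs in $\mathcal U$, so $\|\hat x\|\le C\Lambda$. Since $a<\theta$, we get $\|\boldsymbol\epsilon\|_\theta\le C\theta^K\Lambda$. By (8), the differences $\Delta_k^s=u_{k+1}^s-u_k^{s+1}$ satisfy $\|\Delta^s\|_\theta\le C\theta^K\Lambda$.

*3) Every plan is close to the realized play:* By confirmation, $u_0^{t+k}=\kappa(x_{t+k})$ for $0\le k<K$. Hence
$$u_k^t-\kappa(x_{t+k})=\sum_{s=0}^{k-1}\Delta^{t+s}_{k-1-s}.$$
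The weighted norm of this sequence is at most $\sum_s\theta^{s+1}\|\Delta^{t+s}\|_\theta\le C\theta^K\Lambda$. The realized sequence is the same for every $j$. So the plans $S^{(j)}(x_t)$ lie within $C\theta^K\Lambda$ of one another in the weighted norm.

*4) Comparison with the true game:* Let $\tilde{\mathbf u}$ take each agent $j$'s component from $S^{(j)}(x_t)$, so that $\Xi\tilde{\mathbf u}=\kappa(x_t)$. Each agent uses its true cost. Hence $\tilde{\mathbf u}$ solves the true VI perturbed by $\boldsymbol\epsilon_j=H_j(S^{(j)}(x_t)-\tilde{\mathbf u})$. Parts 1 and 3 give $\|\boldsymbol\epsilon\|_\theta\le C\theta^K\Lambda$. The first stage has weight one, so (8) yields (5). ∎

### E. Proof of Proposition 2

For each agent $i$, the state stores $u_{i,t-1}$, $u_{i,t-2}$ and a variable $\zeta_{i,t}$ with $\zeta_{i,t+1}=\frac12\zeta_{i,t}+u_{i,t}$. For $\{i,j\}=\{1,2\}$, take
$$g_j=u_{j,t}^2+(u_{j,t-2}-u_{i,t-1})^2,\qquad g_i^{(j)}=u_{i,t}^2-2\alpha u_{i,t-1}+2\gamma\zeta_{i,t},$$
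where $\gamma=2^{K-2}(2\delta_j-\delta_i)$ and $\alpha=\delta_i+\gamma(2-2^{2-K})$. Then
$$\|q_i^{(j)}\|\le2|\delta_i|+6|\gamma|\le5\cdot2^K\|\delta\|_\infty.$$

In each game, $\frac12\mathbf v^\top H\mathbf v$ equals $\|\mathbf v\|^2$ plus terms of the form $v_{j,k}^2-v_{j,k}v_{i,k+1}\ge-\frac14v_{i,k+1}^2$. Each coordinate plays the role of $v_{i,k+1}$ at most once, so we may take $\mu=3/2$. The quadratic weights do not depend on $K$. Every game has $F_x=0$, so the conjectures are certified.

Agent $j$'s best response is $u_{j,k}=\frac12u_{i,k+1}$ for $k\le K-3$, and zero afterward. Hence $\kappa^\star\equiv0$. At every state, the conjectured rival plans
$$u_{i,k}=\operatorname{sat}\big(\alpha-\gamma(2-2^{k+2-K})\big)=\operatorname{sat}\big(\delta_i+(2^k-1)(2\delta_j-\delta_i)\big),\qquad k\le K-2.$$
Thus $u_{i,0}=\delta_i$ and $u_{i,1}=2\delta_j$. Agent $j$ applies $\delta_j$ and forecasts $\delta_i$, which is what agent $i$ applies. ∎
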